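# Lost Luck at a Constant Price: Optimal Post-Selection with a Reliable Estimate of the Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the theory of Post-Selection, the choice of one among $n$ trained networks on a validation set of size $m$. Weng's Lost-Luck theorem asserts that the average validation error is the minimum mean square error (MSE) estimate of the chosen network's error in a future test. That assertion fails in general, and we replace it by a minimax theorem. Must a reliable estimate be paid for with a worse network? To first order, it need not. For bounded losses with arbitrary dependence, one protocol attains the optimal expected excess error, leading constant included, and reports the future error with MSE at most $(9/4+o(1))/(4m)$. A second, untouched test set of size $m$ would give $1/(4m)$. No form of cross-validation can bring the factor $9/4$ below $1.1957\ldots$. For uncorrelated classification errors this lower bound is attained, and we determine the whole trade-off between selection and estimation. The results hold as $n\to\infty$ with $m\ge(\log n)^9$.

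## I. Introduction

A trainer fits $n$ networks, evaluates them on $m$ validation examples, keeps a network $I$, and reports a number $\hat e$. Write $e_i$ for the expected error of network $i$ in a future test. The Lost-Luck theorem of Weng [1, Theorem 2] makes two claims: the network with the smallest validation error has the same $e_i$ as the others, and the average validation error is its minimum MSE estimate.

Neither claim holds in general. If one network is always right and another is always wrong, the luckiest has future error $0$ and the average is $1/2$. The question behind the theorem remains. How accurately can the future error of a well-chosen network be reported, when there is no separate test?

We measure the choice and the report by the normalized regret and the normalized MSE,

$$
\mathcal R=\frac{\mathbb E\,e_I-\min_i e_i}{\sqrt{(\log n)/(2m)}},\qquad \mathcal M=4m\,\mathbb E(\hat e-e_I)^2 .
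$$

In the worst case, $\mathcal R=1$ is the best asymptotic value, even if all the data are spent on selection. A fresh test set of size $m$ gives $\mathcal M=1$.

The classical remedy for selection bias is data splitting [2]. Its refinements include carving [3], added noise [4], [5], and stability corrections [6]. Andrews et al. [7] give conditional inference on the winner, and Bakshi et al. [8] do so for a randomized winner with controlled regret. Berman et al. [9] compare corrections by bias, MSE, coverage and regret, and find that none dominates. Joint losses for selection and estimation go back to [10], [11]. To our knowledge, no earlier method is proved to keep $\mathcal M$ bounded while $\mathcal R\le 1+o(1)$, even for independent errors.

Define

$$
D(z)=z-1+e^{-z},\qquad c(\lambda)=\min_{z>0}\frac{z^2+\lambda^2}{2D(z)},\qquad M^*(\rho)=\sup_{\lambda>0}\{c(\lambda)-\lambda\rho\}. \tag{1}
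$$

Numerically, $M^*(1)=1.1957\ldots$ and $M^*(\sqrt2)\approx1.07$. There are three new results.

(1) *A corrected Lost-Luck theorem.* Under arbitrary dependence, one protocol has both $\mathcal R\le1+o(1)$ and $\mathcal M\le 9/4+o(1)$ (Theorem 1). Its report is shrunk toward a weighted average over the trained networks.

(2) *A limit for all cross-validation.* Every protocol with worst-case $\mathcal R\le\rho+o(1)$ has worst-case $\mathcal M\ge M^*(\rho)-o(1)$ (Theorem 2).

(3) *The exact minimum MSE.* For uncorrelated classification errors, $M^*(\rho)$ is attained for every $\rho\ge1$ (Theorem 3).

The table compares worst-case limits.

| Protocol | $\mathcal R$ | $\mathcal M$ |
|---|---|---|
| Luckiest network, with its own validation error | $1$ | order $\log n$ |
| Data splitting | $\rho$ | $\rho^2/(\rho^2-1)$, unbounded as $\rho\downarrow1$ |
| Randomly stopped exponential weights [12], [13] | $\le\rho$ | $-\rho^2\log(1-\rho^{-2})$, unbounded as $\rho\downarrow1$ |
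| Theorem 1, arbitrary dependence | $1$ | $\le9/4$ |
| Theorem 3, uncorrelated errors | $\le\rho$ | $M^*(\rho)$, optimal |

No experiments are reported. Section II fixes the model, and Section III shows how to combine protocols. Sections IV, V and VI prove the three theorems. Section VII concludes.

## II. Post-Selection

The networks are trained before the validation set $V$ is seen. Their weights and hyperparameters may be obtained in any way. Example $j$ of $V$ gives a loss vector $\ell_j\in[0,1]^n$. The vectors $\ell_1,\dots,\ell_m$ are independent, with a common unknown law and mean $(e_1,\dots,e_n)$. A *protocol* is any randomized map from these vectors to a pair $(I,\hat e)$.

We rescale by setting

$$
L=\sqrt{2\log n},\quad s_i=2\sqrt m\,e_i,\quad s_*=\min_i s_i,\quad \Delta_i=s_i-s_*,\quad \hat s=2\sqrt m\,\hat e .
$$

Then $\mathcal R=\mathbb E\Delta_I/L$ and $\mathcal M=\mathbb E(\hat s-s_I)^2$. A *score* is $2\sqrt m$ times an average loss. The scores on all of $V$ are $Y_i=s_i+Z_i$. The vector $Z$ has covariance $\Sigma=4\operatorname{Cov}(\ell_1)$, with $\Sigma_{ii}\le1$.

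Hoeffding's lemma gives $\mathbb Ee^{tZ_i}\le e^{t^2/2}$. Hence $\mathbb E\max_i(\pm Z_i)\le L$ and $\mathbb E\|Z\|_\infty^p=O(L^p)$ for each fixed $p$.

For a probability vector $w$, write $\langle a\rangle=\sum_iw_ia_i$. All asymptotic terms refer to $n\to\infty$. They are uniform over $m\ge(\log n)^9$ and over the laws under consideration. Constants may depend on parameters that are held fixed.

## III. Experimental Protocols

### A. Known Protocols

The luckiest network satisfies $\Delta_I\le Z_{i_*}-Z_I$, where $i_*$ is a best network. So it has $\mathcal R\le1$.

The usual change of measure shows that no protocol does better. Fix $0<a<1$. Let the losses be independent fair coins, except that one uniformly random network has $e_i=1/2-aL/(2\sqrt m)$. The log-likelihood ratio of its losses against fair coins has mean $(a^2+o(1))\log n$ and variance $O(\log n)$. The ratio therefore exceeds $n^a$ with probability $o(1)$. So this network is selected with probability at most $n^{a-1}+o(1)$, and $\mathcal R\ge a-o(1)$.

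Selecting on $m/\rho^2$ examples and testing on the rest gives the second row of the table. For the third row, run exponential weights with horizon $k\approx m/\rho^2$, whose cumulative regret is at most $\sqrt{(k\log n)/2}$ [13, Theorem 2.2]. Stop at a uniform time $t<k$, draw a network from the current weights, and test it on the remaining $m-t$ examples.

### B. Certified Protocols

Our constructions first control $\mathcal M+\lambda\mathcal R$ for a given $\lambda$. To control both terms at once, we let the data decide which construction to run.

Call a protocol *certified* if there are functions $A,B$ of $V$ with the following properties.

1. $A+s_*/L$ and $B$ can be computed without knowing the law.
2. $\mathcal R\le\mathbb EA+o(1)$ and $\mathcal M\le\mathbb EB+o(1)$, and both expectations are $O(1)$.
3. Changing one example changes $A$ and $B$ by $O(1/\sqrt{mL})$.
4. $\mathbb E\Delta_I^2+\mathbb E(\hat s-s_I)^4\le L^{O(1)}$.

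**Lemma 1 (Mixing).** Fix $\rho,M>0$ and a class of laws. Suppose that for all $\lambda,\xi>0$ there is a family of certified protocols, of finite size independent of $n,m$, such that for large $n$ each law in the class has a member with

$$
\mathbb EB+\lambda\,\mathbb EA\le M+\lambda\rho+\xi .
$$

Then one protocol has $\mathcal R\le\rho+o(1)$ and $\mathcal M\le M+o(1)$ on the whole class.

*Proof:* Let $1/\xi$ be an integer. For each $\mu\in\{\xi,2\xi,\dots,1/\xi\}$, take the family for $\lambda=1/\mu$ and tolerance $\xi/\mu$. Unite these families. Let $a_k,b_k$ be the expected certificates of member $k$. By property 2 they are at least $-o(1)$.

Rounding $\mu$ upward shows that every $\mu\in[0,1/\xi]$ has a member with $a_k-\rho+\mu(b_k-M)\le O(\xi)$. By the minimax theorem, some probability vector $\pi$ satisfies

$$
G(\pi;a,b):=\pi\cdot a-\rho+\xi^{-1}(\pi\cdot b-M)_+\le O(\xi).
$$

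Let $\pi(a,b)$ be the unique minimizer of $G+\xi\|\pi\|_2^2$ on the simplex. It satisfies $\pi\cdot a\le\rho+O(\xi)$. Since $\pi\cdot a\ge-o(1)$, it also satisfies $\pi\cdot b\le M+O(\xi)$.

The map $\pi(a,b)$ is continuous, and it is unchanged when a constant is added to all the $a_k$. By property 1 we can therefore run member $k$ with probability $\pi_k(A,B)$.

By McDiarmid's inequality, all certificates lie within $L^{-1/4}$ of their means outside an event of probability $e^{-\Omega(\sqrt L)}$. When they do, $\pi(A,B)=\pi(a,b)+o(1)$. The exceptional event contributes $o(1)$ to both risks, by property 4 and Cauchy–Schwarz. Both losses are nonnegative, so

$$
\mathcal R\le\sum_k(\pi_k(a,b)+o(1))\mathcal R_k+o(1)\le\rho+O(\xi)+o(1),
$$

and likewise $\mathcal M\le M+O(\xi)+o(1)$. Finally, let $\xi\to0$ sufficiently slowly. ∎

## IV. A Corrected Lost-Luck Theorem

The valid part of the argument in [1] is that a mean is the best constant prediction of a random draw. The MSE of that prediction is the variance of the draw. We therefore look for weights on the networks that have small regret and under which the future errors vary little.

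Shrinkage toward an average is a familiar correction for selection [14]. The free-energy identities below are standard in spin-glass theory [15], and the Gaussian comparison is Lindeberg's method [16]. The new step is the choice of parameters in Subsection D.

### A. Select at Random and Report Toward the Average

Take $0<\alpha<\beta$ and $0\le\theta\le1$. Put $k=\lfloor m\alpha^2/\beta^2\rfloor$ and $\delta=1-\alpha^2/\beta^2$. Let $Y'$ be the scores on the first $k$ examples and $Y''$ the scores on the others. Draw $I$ from $w$ and report $\hat s$, where

$$
w_i\propto e^{-\alpha LY'_i},\qquad \hat s=\theta\langle Y''\rangle+(1-\theta)Y''_I . \tag{2}
$$

The error $\hat s-s_I$ is the sum of $\theta(\langle s\rangle-s_I)$ and a linear form in $Y''-s$. The vector $Y''-s$ is centered, is independent of $(w,I)$, and has covariance $\frac m{m-k}\Sigma$. Averaged over $I$, the linear form has variance

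$$
\tfrac m{m-k}\Big[(1-\theta)^2\sum_iw_i\Sigma_{ii}+(2\theta-\theta^2)\,w^{\mathsf T}\Sigma w\Big].
$$

Let $p(w)=\sum_iw_i\Sigma_{ii}-w^{\mathsf T}\Sigma w\in[0,1]$. We obtain

$$
\mathcal R=\frac{\mathbb E\langle\Delta\rangle}L,\qquad \mathcal M\le\theta^2\,\mathbb E\operatorname{Var}_w(\Delta)+\frac{1-(2\theta-\theta^2)\,\mathbb Ep(w)}{\delta}. \tag{3}
$$

### B. One Function Controls Both Errors

Let $\tilde Z\sim N(0,\Sigma)$. For $\alpha,\beta\ge0$ define

$$
H(\alpha,\beta)=L^{-2}\,\mathbb E\log\sum_ie^{-\alpha L\Delta_i+\beta L\tilde Z_i}-\frac{\beta^2}2 .
$$

Keeping only a best network gives the lower bound below, and Jensen's inequality gives the upper bound:

$$
-\beta^2/2\le H\le1/2. \tag{4}
$$

Let $\tilde w$ be the normalized summands. Differentiation, with Gaussian integration by parts for the last identity, gives

$$
H_\alpha=-\frac{\mathbb E\langle\Delta\rangle_{\tilde w}}L\le0,\qquad H_{\alpha\alpha}=\mathbb E\operatorname{Var}_{\tilde w}(\Delta),\qquad -\frac{H_\beta}\beta=1-\mathbb Ep(\tilde w)\in[0,1]. \tag{5}
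$$

The empirical counterpart of $H$ is

$$
\hat H(\alpha,\beta)=L^{-2}\log\sum_ie^{-\alpha L(Y'_i-s_*)}-\beta^2/2 .
$$

**Lemma 2.** Uniformly on compact subsets of $\{0<\alpha<\beta\}$, we have $\mathbb E\hat H=H+o(1)$, and protocol (2) satisfies

$$
\mathcal R=-H_\alpha+o(1),\qquad \mathcal M\le\theta^2H_{\alpha\alpha}+\frac{(1-\theta)^2-(2\theta-\theta^2)H_\beta/\beta}{\delta}+o(1). \tag{6}
$$

It also has property 4.

*Proof:* Consider weights proportional to $e^{-\alpha L\Delta_i+z_i}$. They satisfy $w_i\le e^{-\alpha L\Delta_i+2\|z\|_\infty}$. In particular, $w_i\le n^{-2}e^{-\alpha L\Delta_i/2}$ once $\alpha L\Delta_i\ge4\|z\|_\infty+4\log n$. Hence, for fixed $r$,

$$
\langle\Delta^r\rangle=O\big((L+\|z\|_\infty/L)^r\big). \tag{7}
$$

In (2), $z$ is a sum of $k$ independent centered vectors of sup norm $O(L/\sqrt m)$. Replace them one at a time by Gaussian vectors with the same covariance. The sup norm of each summand has $r$th moment $O((L^2/\sqrt m)^r)$. The sup norm of each hybrid sum has $r$th moment $O(L^{2r})$.

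Each of $\langle\Delta\rangle$, $\operatorname{Var}_w(\Delta)$ and $p(w)$ is the mean of a fixed function $f$ of two independent draws from $w$. Its derivative of order $j\le3$ in a direction $h$ is $O(\|h\|_\infty^j)$ times the mean of $|f|$. That mean is $O(1+\langle\Delta^2\rangle)$. The log-sum has derivatives of size $O(\|h\|_\infty^j)$.

In each replacement, the first- and second-order Taylor terms have equal expectations. By (7) and Cauchy–Schwarz, each of the four expectations changes in total by

$$
O\big(m\,(L^2/\sqrt m)^3L^2\big)=O(L^8/\sqrt m)=o(1).
$$

Rounding $k$ changes $\beta$ by $O(1/m)$, which adds $O(L^4/m)$ by the first-derivative bound. Now (3) and (5) give (6). Property 4 follows from (7) and $\mathbb E\|Y''-s\|_\infty^4=O(L^4)$. ∎

### C. Certificates

Draw $(\alpha,\beta)$ from a smooth density $\zeta$ with compact support in $\{0<\alpha<\beta\}$, and then run (2). Set

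$$
A=\iint\zeta_\alpha\hat H,\qquad B=\iint\Big[\Big(\theta^2\zeta_{\alpha\alpha}+(2\theta-\theta^2)\,\partial_\beta\frac{\zeta}{\beta\delta}\Big)\hat H+\frac{(1-\theta)^2\zeta}\delta\Big].
$$

Integration by parts shows that $\mathbb EA$ and $\mathbb EB$ are, up to $o(1)$, the $\zeta$-averages of the right sides of (6). They are bounded by (4).

The unknown $s_*$ enters $\hat H$ only through the term $\alpha s_*/L$. This term contributes $-s_*/L$ to $A$ and nothing to $B$. One example changes $\hat H$ by $O(1/(L\sqrt m))$. The protocol is therefore certified.

### D. Choosing the Parameters by a Maximum Principle

Fix $\lambda,\xi>0$. Put

$$
b=\begin{cases}1/(\sqrt2\,\lambda),&\lambda\ge3/2,\\ 1/(2\sqrt\lambda),&\lambda<3/2,\end{cases}\qquad a=(1+b)^2+\xi .
$$

Let $\zeta_0$ be a smooth density with compact support in $(0,\sigma)^2$, where $\sigma$ is small in terms of $\lambda$ and $\xi$. Let $\bar H(\alpha,\beta)$ be the average of $H$ under $\zeta_0$ translated by $(\alpha,\beta)$. On the triangle $0\le\alpha<\beta\le1$, write $y=\beta-\alpha$ and consider

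$$
\Phi=\bar H+a\alpha-\frac{b^2}y .
$$

By (4), $\Phi\to-\infty$ as $y\to0$, and $\Phi\le1/2-b^2$ on the side $\alpha=0$. At the point $(1/(1+b),1)$,

$$
\Phi\ge1-b^2+\frac\xi{1+b}-\frac{(1+\sigma)^2}2>\frac12-b^2 .
$$

So $\Phi$ attains its maximum at a point with $\alpha>0$ and $y>0$. There $\Phi_\alpha=0$, $\Phi_{\alpha\alpha}\le0$ and $\Phi_\beta\ge0$; the last inequality also covers the case $\beta=1$. With $Q=b^2/(\beta y^2)$, these conditions read

$$
-\bar H_\alpha=a-\frac{b^2}{y^2},\qquad \bar H_{\alpha\alpha}\le\frac{2b^2}{y^3}\le\frac{4Q}\delta,\qquad -\frac{\bar H_\beta}\beta\le Q . \tag{8}
$$

Here we used $\delta=y(\alpha+\beta)/\beta^2\le2y/\beta$.

Since $\bar H_\alpha\le0$, we have $y\ge b/\sqrt a$. Let $\zeta$ be $\zeta_0$ translated by the maximum point. For small $\sigma$ it is supported in $\{0<\alpha<\beta\}$, and $1/\delta$ and $1/(\beta\delta)$ vary by $O(\sigma)$ on its support. Equations (5), (6) and (8) give

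$$
\mathbb EB\le\frac{1-2\theta(1-Q)+\theta^2(1+3Q)}\delta+O(\sigma)+o(1).
$$

Choose $\theta=(1-Q)_+/(1+3Q)$, and call the resulting numerator $f$. Then $f=1$ for $Q\ge1$, and $f=Q(5-Q)/(1+3Q)$ otherwise. We claim that

$$
f\le\min\{1,\sqrt{2Q}\}. \tag{9}
$$

The first bound holds because $\theta$ minimizes the numerator on $[0,1]$. For the second, with $u=\sqrt Q<1$, we need $u^3+3\sqrt2u^2-5u+\sqrt2\ge0$. Substitute $u^3\ge(3u-1)/4$. The remaining quadratic has discriminant $289/16-24+3\sqrt2<0$, which proves (9).

Finally, $1/\delta=\frac\beta{2y}+\frac\beta{2(\alpha+\beta)}\le\frac\beta{2y}+\frac12$. Up to $\lambda\xi+O(\sigma)+o(1)$, we therefore have

$$
\mathbb EB+\lambda\mathbb EA\le\frac12+\lambda(1+b)^2+\Big(\frac{f\beta}{2y}-\frac{\lambda b^2}{y^2}\Big). \tag{10}
$$

- If $\lambda\ge3/2$, then $f\beta\le\sqrt2\,b/y$ makes the bracket nonpositive. The right side is at most $\lambda+\frac12+\sqrt2+\frac13<\lambda+\frac94$.
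- If $\lambda<3/2$, the bracket is at most $\frac1{2y}-\frac1{4y^2}\le\frac14$. The right side is at most $\lambda+1+\sqrt\lambda<\lambda+\frac94$.

This derivation leads to the main result.

**Theorem 1 (Lost luck at a constant price).** There is a protocol such that, as $n\to\infty$, uniformly over $m\ge(\log n)^9$ and over all laws on $[0,1]^n$,

$$
\mathbb E\,e_I\le\min_ie_i+(1+o(1))\sqrt{\frac{\log n}{2m}},\qquad \mathbb E(\hat e-e_I)^2\le\frac{9/4+o(1)}{4m}.
$$

*Proof:* Fix $\lambda,\xi,\sigma$. The parameters found above lie in the compact set

$$
\{\alpha\ge0,\ \ \alpha+b/\sqrt a\le\beta\le1,\ \ 0\le\theta\le1\}.
$$

Up to $o(1)$, $\mathbb EB+\lambda\mathbb EA$ is given by the integrals of Subsection C with $H$ in place of $\hat H$. By (4), these integrals are Lipschitz in the parameters, uniformly in $n$, $m$ and the law. A fixed finite net therefore loses at most $\xi$ in (10). Since $\xi$ and $\sigma$ can be arbitrarily small, Lemma 1 applies with $\rho=1$ and $M=9/4$. ∎

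## V. Cross-Validated Post-Selection

Could a more elaborate use of $V$ reach $\mathcal M=1$? Every cross-validation of the given networks, nested or not, is a protocol. It is thus enough to prove a lower bound for all protocols. We construct a prior under which the better networks are harder to evaluate.

### A. A Least Favorable Prior

Fix $\lambda>0$, write $c=c(\lambda)$, and let $z$ attain the minimum in (1). Then

$$
z=c(1-e^{-z}),\qquad z^2+\lambda^2=2cD(z)=2(c-1)z .
$$

Put $S=c/\lambda$ and $\nu(x)=c-\lambda x$. Define $g$ on $[0,S)$ by $g(0)=g'(0)=0$ and $g''=1-1/\nu$.

The substitution $x=S(1-e^{-t})$ gives $g'(x)=(c(1-e^{-t})-t)/\lambda$. Thus $g$ increases up to $\bar x=z/\lambda$ and decreases afterwards. Its maximum is

$$
g(\bar x)=\lambda^{-2}\int_0^z\big(c(1-e^{-t})-t\big)ce^{-t}\,dt=\frac{(c-1)z-z^2/2}{\lambda^2}=\frac12 .
$$

Take $\xi>0$ with $3\xi<\bar x<S-2\xi$, and let $J=L/\sqrt{1-2g(2\xi)}$. Draw $x_1,\dots,x_n$ independently, with density proportional to $e^{J^2g(x)}$ on $[0,S-\xi]$. Let all losses be independent Bernoulli variables with means

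$$
e_i=e(x_i),\qquad e(x)=\frac1{1+\exp(-2Jx/\sqrt m)} .
$$

The normalizing constant of the prior is $e^{J^2/2+o(J^2)}$, and $n=e^{J^2(1/2-g(2\xi))}$. Hence $n\Pr(x_1\le\xi)\to0$ and $n\Pr(x_1\le3\xi)\to\infty$. It follows that

$$
\Pr\big(\xi<\min_ix_i\le3\xi\big)\to1 . \tag{11}
$$

The function $s(x)=2\sqrt m\,e(x)$ has derivative $J(1-o(1))$ uniformly, and $J\ge L$. So

$$
\Delta_I/L\ge x_I-\min_ix_i-o(1). \tag{12}
$$

### B. The Posterior Error

We use the weighted van Trees argument [17], [18], applied to the posterior. Condition on $V$ and on the randomness of the protocol. Then $I$ and $\hat s$ are fixed. Whatever the data, the posterior density $\pi$ of $x_I$ satisfies

$$
-(\log\pi)''=J^2\big(4e(x)(1-e(x))-g''\big)\le J^2/\nu .
$$

Let $a$ be a Lipschitz function that vanishes at $0$ and $S-\xi$. Put $\psi=(a\pi)'/(J\pi)$. Integration by parts gives

$$
\int(\hat s-s)\psi\,\pi=\int\frac{as'}J\,\pi,\qquad \int\psi^2\pi=J^{-2}\int\big(a'^2-a^2(\log\pi)''\big)\pi .
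$$

Choose $a=\nu\chi$, where $0\le\chi\le1$ is a fixed Lipschitz cutoff equal to $1$ on $[\xi,S-2\xi]$. Since $(\hat s-s)^2\ge2(\hat s-s)\psi-\psi^2$,

$$
\int(\hat s-s)^2\pi\ge\int\nu(2\chi-\chi^2)\,\pi-o(1)\ge\int_\xi^{S-2\xi}\nu\,\pi-o(1), \tag{13}
$$

uniformly in the data.

**Theorem 2 (Limit of cross-validation).** For every $\lambda>0$ and every protocol, some law with independent $0$–$1$ losses has $\mathcal M+\lambda\mathcal R\ge c(\lambda)-o(1)$. Consequently, if $\rho\ge1$ and $\mathcal R\le\rho+o(1)$ on all such laws, the worst-case $\mathcal M$ is at least $M^*(\rho)-o(1)$.

*Proof:* For $x\in[\xi,S-\xi]$ we have $\nu(x)\mathbf 1\{x\le S-2\xi\}+\lambda x\ge c-2\lambda\xi$. By (11)–(13), the prior average of $\mathcal M+\lambda\mathcal R$ is at least $c-5\lambda\xi-o(1)$. Let $\xi\to0$. For the second claim, take the supremum over $\lambda$, which is finite by Theorem 1. ∎

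For a numerical check, $z=7/4$ corresponds to $c=2.11806\ldots$ and $\lambda=0.92234\ldots$. This already gives $M^*(1)>1.1957$.

## VI. Post-Selection with Uncorrelated Errors

In this section the losses take values in $\{0,1\}$, and those of different networks are uncorrelated. Thus $\Sigma$ is diagonal with $\Sigma_{ii}=v(s_i)$, where $v(t)=4q(1-q)$ and $q$ is $t/(2\sqrt m)$ clipped to $[0,1]$. The function $v$ is $2/\sqrt m$-Lipschitz.

The optimal protocol holds out no data. It picks among the networks that score below a random threshold. Its report is an empirical form of Tweedie's formula [19], which we analyze by Stein's method [20].

### A. Selection Below a Threshold

Let $\eta=L^{-1/2}$, $\omega=L^{3/2}$ and $K(y)=e^{\eta y}/(1+e^{-\omega y})$. For a threshold $t$, define

$$
N=\sum_iK(t-Y_i),\qquad u(t)=\log N,\qquad w_i=\frac{K(t-Y_i)}N,\qquad h=u'(t).
$$

Draw $I$ from $w$ and report $\hat s=Y_I+v(t)h$. The threshold is $t=\tau+Lx$, where $\tau=\min_iY_i$. The variable $x$ is drawn from a smooth density $\varphi$ with compact support in $(0,\infty)$.

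Let $t^+=\max(t,\tau)$. If $Y_i\ge t^+$, then $w_i\le2e^{-\omega(Y_i-t^+)}$. Since $\omega\sqrt L=2\log n$, for every $t$ and fixed $r$,

$$
\big\langle(Y-t^+)_+^r\big\rangle=O(L^{r/2}). \tag{14}
$$

Together with $0\le h\le\omega+\eta$, this gives property 4.

The statistic $U(x)=L^{-2}u(\tau+Lx)$ is increasing in $x$. On compact subsets of $(0,\infty)$ we have $1/2\le N\le ne^{\eta Lx}$, so

$$
-o(1)\le U\le\tfrac12+o(1). \tag{15}
$$

### B. A Deterministic Threshold

Let $\tau_0=\mathbb E\tau$, which lies in $[s_*-L,s_*]$. McDiarmid's inequality gives $\Pr(|\tau-\tau_0|>r)\le2e^{-r^2/2}$. First take $t=\tau_0+Lx$, with $x$ in a compact subset of $(0,\infty)$, and write $v=v(t)$.

The vector $Z$ is a sum of $m$ independent centered vectors of sup norm at most $2/\sqrt m$. Remove each in turn and apply Taylor's theorem. Since $\Sigma$ is diagonal, every smooth $F$ satisfies

$$
\big|\mathbb E[Z_iF(Y)]-v(s_i)\,\mathbb E\,\partial_iF(Y)\big|\le\frac C{\sqrt m}\,\mathbb E\sup_{\|y-Y\|_\infty\le2/\sqrt m}\|\nabla^2F(y)\|. \tag{16}
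$$

Derivatives are normed here as multilinear forms on $\ell_\infty$.

We have $\|\nabla^jw_i\|=O(\omega^jw_i)$ and $\|\nabla^jh\|=O(\omega^{j+1})$. Also, $w_i$ changes by a bounded factor on the ball in (16). Apply (16) to $F=w_i$, to $F=w_i(Z_i+2vh)$ and to $F=\partial_iw_i$. Summed over $i$, the errors are $O(\omega^3/\sqrt m)=o(1)$.

By (14), $\mathbb E\langle|s-t|\rangle=O(L)$. Replacing $v(s_i)$ by $v$ therefore costs $O(\omega^2L/\sqrt m)=o(1)$. We obtain

$$
\mathbb E\langle Z\rangle=v\,\mathbb E\sum_i\partial_iw_i+o(1),\qquad \mathbb E\big\langle(Z+vh)^2\big\rangle=v+v^2\,\mathbb E\Gamma+o(1),
$$

where $\Gamma=\sum_i\partial_i^2w_i+2\sum_i\partial_i(w_ih)+h^2$.

Let $d_i$ and $d_i'$ be the first two derivatives of $\log K$ at $t-Y_i$. Then $h=\langle d\rangle$, and

$$
\partial_iw_i=-d_iw_i(1-w_i),\qquad \partial_ih=-w_i(d_i'+d_i^2-d_ih),\qquad u''=\langle d'+d^2\rangle-h^2 .
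$$

These identities give $-\sum_i\partial_iw_i\le h$ and

$$
\Gamma=u''+\sum_iw_i^2\big(-3d_i'-(5-2w_i)d_i^2+4hd_i\big). \tag{17}
$$

Put $\epsilon_i=1/(1+e^{\omega(t-Y_i)})$. Then $d_i=\eta+\omega\epsilon_i$, $|d_i'|\le\omega^2\epsilon_i$ and $w_i\epsilon_i\le\min(1,1/N)$. Outside an event of probability $e^{-\Omega(L^2)}$, we have $N\ge K(t-\tau)\ge\frac12e^{x\sqrt L/2}$. Hence $\omega^2\,\mathbb E\sum_iw_i^2\epsilon_i=o(1)$.

Drop the nonpositive middle term in (17), and write $W=\sum_iw_i^2$. This leaves $\mathbb E\Gamma\le\mathbb E[u''+4\eta hW]+o(1)$. Since $\partial_tW=2\sum_iw_i^2(d_i-h)$, we also have $\mathbb E[4\eta hW]=-2\eta\,\mathbb E\,\partial_tW+o(1)$. In summary,

$$
-\mathbb E\langle Z\rangle\le v\,\mathbb Eu'+o(1),\qquad \mathbb E\big\langle(Z+vh)^2\big\rangle\le v+v^2\,\mathbb E[u''-2\eta\,\partial_tW]+o(1). \tag{18}
$$

### C. Averaging over the Threshold

On the right sides of (18), replacing $v$ by the constant $v_*=v(s_*)$ costs $o(1)$. Integrate against $\varphi(x)\,dx$, and integrate by parts. The term with $W$ is $O(\eta/L)$, because $0\le W\le1$. Moreover,

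$$
L^{-2}\,\mathbb Eu(\tau_0+Lx)=\mathbb EU(x)+O(\omega/L^2).
$$

The two bounds in (18) become

$$
-Lv_*\int\varphi'\,\mathbb EU+o(L)\qquad\text{and}\qquad v_*\int\varphi+v_*^2\int\varphi''\,\mathbb EU+o(1). \tag{19}
$$

We now restore the random center $\tau$. Let $\chi\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to $1$ near the support of $\varphi$. When $|\tau-\tau_0|\le\sqrt L$,

$$
\Big|\varphi\Big(\frac{t-\tau}L\Big)-\varphi\Big(\frac{t-\tau_0}L\Big)\Big|\le CL^{-1/2}\,\chi\Big(\frac{t-\tau_0}L\Big).
$$

The expected squared error integrated against $\chi$ is $O(1)$, by (15) and (19) with $\chi$ in place of $\varphi$. The corresponding integral of $\mathbb E\langle|Z|\rangle$ is $O(L)$. The event $|\tau-\tau_0|>\sqrt L$ is negligible by Cauchy–Schwarz. So the bounds (19) hold for the actual protocol.

Write $\Delta_I=(\tau-s_*)+(Y_I-\tau)-Z_I$ and use (14). With $\hat v=v(\tau)$, the protocol is certified by

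$$
A=\frac{\tau-s_*}L+\int x\varphi-\hat v\int\varphi'U,\qquad B=\hat v+\hat v^2\int\varphi''U .
$$

Indeed, $\mathbb E|\hat v-v_*|=o(1)$, and one example changes $\tau$ by at most $2/\sqrt m$ and $U$ by $O(\omega/(L^2\sqrt m))=O(1/\sqrt{mL})$.

**Theorem 3 (Exact minimum MSE).** Fix $\rho\ge1$, and consider all laws of pairwise uncorrelated $0$–$1$ losses, with $m\ge(\log n)^9$. Among protocols with worst-case $\mathcal R\le\rho+o(1)$, the smallest worst-case MSE is

$$
\frac{M^*(\rho)+o(1)}{4m}.
$$

*Proof:* Theorem 2 gives the lower bound. For the upper bound, fix $\lambda,\xi>0$. Let $z$ attain the minimum in (1), and put $\kappa=\lambda^2/D(z)$. The function

$$
\varphi_0(x)=\frac\kappa\lambda\big(1-e^{\lambda x-z}\big)\,\mathbf 1\{0\le x\le z/\lambda\}
$$

is a probability density with $\lambda\int x\varphi_0=z^2/(2D(z))-1$. It satisfies $\lambda\varphi_0\le\kappa$. It also satisfies $\lambda\varphi_0-\varphi_0'\le\kappa$ in the sense of distributions, because its only jump is upward.

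Let $\varphi$ be the convolution of $\varphi_0$ with a smooth density compactly supported in $(0,\xi)$. Both inequalities persist, so

$$
\lambda\hat v\varphi-\hat v^2\varphi'=\hat v^2(\lambda\varphi-\varphi')+\hat v(1-\hat v)\lambda\varphi\le\kappa .
$$

Using $\mathbb E\tau\le s_*$, $U'\ge0$ and (15), we get

$$
\begin{aligned}
\mathbb EB+\lambda\mathbb EA&\le1+\lambda\int x\varphi+\mathbb E\int(\lambda\hat v\varphi-\hat v^2\varphi')\,U'\\
&\le\frac{z^2}{2D(z)}+\lambda\xi+\frac\kappa2+o(1)=c(\lambda)+\lambda\xi+o(1).
\end{aligned}
$$

Since $c(\lambda)\le M^*(\rho)+\lambda\rho$, Lemma 1 completes the proof. ∎

## VII. Conclusions

The Lost-Luck theorem of [1] can be replaced by three statements. (A) One validation set supports both a selection with first-order optimal regret and a report of its future error. Under any dependence between the networks, the worst-case root MSE is asymptotically at most $1.5$ times that of a fresh test set of equal size. (B) At that regret, no cross-validation brings the ratio below $1.09$. (C) For uncorrelated classification errors, the trade-off is exactly $M^*(\rho)$.

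The optimal constant under arbitrary dependence is not determined here. At $\rho=1$ it lies between $M^*(1)=1.1957\ldots$ and $9/4$. The guarantees are asymptotic, hold in expectation over the data and the selection, and concern networks trained without access to the validation set.

## References

[1] J. Weng. Misconduct in Post-Selections and Deep Learning. arXiv:2403.00773, 2024.

[2] D. R. Cox. A note on data-splitting for the evaluation of significance levels. *Biometrika*, 62, 1975.

[3] W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

[4] D. García Rasines and G. A. Young. Splitting strategies for post-selection inference. arXiv:2102.02159, 2021.

[5] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079, 2021.

[6] T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. arXiv:2011.09462, 2020.

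[7] I. Andrews, T. Kitagawa, and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 139, 2024.

[8] S. Bakshi, L. Gao, Z. Gao, and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.

[9] R. Berman, W. W. Zhang, and H. Zhao. Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887, 2026.

[10] A. Cohen and H. B. Sackrowitz. A decision theory formulation for population selection followed by estimating the mean of the selected population. In *Statistical Decision Theory and Related Topics IV*. Springer, 1988.

[11] S. S. Gupta and K. J. Miescke. On finding the largest normal mean and estimating the selected mean. *Sankhyā B*, 52, 1990.

[12] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50, 1995.

[13] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

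[14] J. E. Smith and R. L. Winkler. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, 52, 2006.

[15] D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.

[16] S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 34, 2006.

[17] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai. Some classes of global Cramér–Rao bounds. *Annals of Statistics*, 15, 1987.

[18] E. H. Young. The augmented van Trees inequality. arXiv:2603.04686, 2026.

[19] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106, 2011.

[20] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.
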